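\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\gr}{\operatorname{gr}}

\begin{document}

\title{Exact Law of Information Loss in Surjective Linear Cellular Automata with Weak Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Cellular automata remain discrete when their noise is removed, so their loss of information cannot be computed from Gaussian fluctuations. We determine the two-time mutual information per cell for every surjective automaton that is linear over a prime field, with any number of components and in any dimension, under independent additive errors of probability $\epsilon\to0$. On the time scale $1/[\epsilon\ln(1/\epsilon)]$, it converges to an explicit piecewise linear function. For symmetric errors, a rule without gliders loses information at the entropy rate of the noise until none is left, whereas gliders retain information up to times of order $1/\epsilon$. For one-dimensional binary bipermutive rules, linear or not, we prove the weaker statement that the information decays within a time of order $1/[\epsilon\ln\ln(1/\epsilon)]$.
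\end{abstract}

\maketitle

{\it Introduction.---}
Cellular automata generate irregular spatiotemporal patterns from local rules on a finite alphabet~\cite{Wolfram}.
When each update is subject to rare errors, they become Markov processes known as probabilistic cellular automata.
Their states admit no infinitesimal perturbations at any noise level.
The usual description of chaos by a linearized flow is therefore unavailable.

Information theory offers a description that needs no linearization.
Farmer argued that information about the initial state of a chaotic flow decays linearly in time, at a rate equal to the Kolmogorov--Sinai (KS) entropy~\cite{Farmer}.
Matsumoto and Sasa recently obtained this rate from the two-time mutual information of a chemical master equation, using the Gaussian approximation valid at early times~\cite{MS}.
They proposed the same rate as a probe of chaos in probabilistic cellular automata.
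This proposal raises two questions. What law does the mutual information of such an automaton obey, and which property of the deterministic rule does it detect?

Several lines of work bear on these questions.
Surjective automata with positive additive noise forget their initial state exponentially fast~\cite{MST,Taati,MT}. The resulting bound on the information per cell is the same for every rule, including the identity.
Without noise, linear automata can drive random initial states toward the uniform measure~\cite{Miyamoto,Lind,PY}. They do so in Ces\`aro mean precisely when they have no gliders, also called solitons~\cite{HST}.
Sharp time scales governed by an entropy are known for noisy toral automorphisms~\cite{FW}, random sparse Markov chains~\cite{BCS}, and the Chung--Diaconis--Graham process~\cite{EV}.
Codes generated by translation-invariant Clifford circuits have been studied numerically~\cite{SHG}.
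We are not aware of a result that gives the weak-noise information curve of an automaton that spreads its errors, even for the exclusive-or (XOR) rule.

In this Letter, we obtain this curve for all surjective rules that are linear over a prime field, with independent additive errors.
No rule can destroy information faster than the noise supplies entropy.
For symmetric errors, we prove that a linear rule stays at this limit until its information is exhausted if and only if it has no gliders.
We also extend the limiting law to a class of layered nonlinear rules, and prove a weaker acceleration of information loss for all binary bipermutive rules in one dimension.

The difficulty is that, at the relevant times, every cell lies in the light cones of a diverging number of errors.
An expansion in isolated errors thus fails.
We use instead the digits of the age of each error.
In characteristic $p$, successive base-$p$ digits first affect the pattern at widely separated places, and each acts linearly there.
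This reduces the entropy to the rank of a random family of vectors.
A zero-one law then shows that the rank is as large as the invariant subspaces of the rule permit.

{\it Setup.---}
Let $p$ be a prime, and let each cell $n\in\Z^d$ carry a state in $A=\Fp^m$.
A linear rule acts by $(Fy)(n)=\sum_eF_e\,y(n-e)$, with finitely many nonzero matrices $F_e$.
We identify a finite pattern $y$ with $\sum_ny(n)x^n$, where $x^n=x_1^{n_1}\cdots x_d^{n_d}$.
The rule then becomes the matrix $F=\sum_eF_ex^e$ over the field of rational functions $K=\Fp(x_1,\ldots,x_d)$.
We assume $\det F\neq0$, which is the condition for surjectivity.

The noisy dynamics is
\begin{equation}
X_{t+1}=FX_t+\xi_{t+1}.
\label{eq:dynamics}
\end{equation}
The errors $\xi_t(n)$ are independent. Each equals $v\neq0$ with probability $\epsilon\pi(v)$ and vanishes otherwise.
Here $\pi$ is a fixed probability distribution on $A\setminus\{0\}$, and we call $v$ the type of the error.
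The errors are \emph{symmetric} if $\pi$ is uniform.
We draw $X_0$ from the uniform product measure, which is stationary.

A \emph{glider} is a nonzero finite pattern that reappears translated, so that $F^by=x^ay$ for some $b\ge1$ and $a\in\Z^d$.
Let $G\subseteq K^m$ be the $K$-span of the gliders, and let $g=\dim G$.
The Frobenius identity $(F^b-x^a)^{p^k}=F^{bp^k}-x^{ap^k}$ removes Jordan blocks. For sufficiently divisible $b$, the primary decomposition therefore gives
\begin{equation}
K^m=G\oplus C,
\qquad
G=\bigoplus_a\ker(F^b-x^a).
\label{eq:GC}
\end{equation}
All summands are $F$-invariant, and no eigenvalue of $F$ on $C$ has a positive power of the form $x^a$.

Our running example is the XOR rule, for which $p=2$, $m=d=1$, and $F=1+x$.
It has no gliders, and neither do the elementary rules 90 and 150.

{\it Key Quantity.---}
With $\Lambda_L=\{0,\ldots,L-1\}^d$, the two-time mutual information per cell is
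\begin{equation}
i_\epsilon(t)=\lim_{L\to\infty}L^{-d}\,
I\bigl(X_t|_{\Lambda_L};X_0\bigr).
\label{eq:i}
\end{equation}
The limit $L\to\infty$ is always taken first.
This definition applies equally to nonlinear rules that preserve the uniform measure.
For all such rules and small $\epsilon$,
\begin{equation}
m\ln p-tH_\epsilon\le i_\epsilon(t)\le(1-\kappa)^t\,m\ln p,
\label{eq:general}
\end{equation}
where $H_\epsilon=\epsilon\ln(1/\epsilon)+O(\epsilon)$ is the entropy of $\xi_t(n)$ and $\kappa=p^m\epsilon\min_v\pi(v)$.
The lower bound holds because $X_0$ and the errors determine $X_t$.
The upper bound follows from Proposition~6 of Ref.~\cite{Taati} when $\kappa>0$, and is trivial otherwise.

The two bounds decay on different time scales, $1/[\epsilon\ln(1/\epsilon)]$ and $1/\epsilon$.
We study the shorter one by taking
\begin{equation}
\epsilon\to0,
\qquad
t\,\epsilon\ln(1/\epsilon)\to\tau\in(0,\infty).
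\label{eq:scaling}
\end{equation}
The fastest decay allowed by Eq.~\eqref{eq:general} is
\begin{equation}
i_\epsilon(t)\to(m\ln p-\tau)_+ ,
\label{eq:shannon}
\end{equation}
where $(u)_+=\max\{u,0\}$.
We call this the Shannon law.
It requires almost all the entropy of the errors to remain visible in the pattern until the pattern can hold no more.

{\it Main Result.---}
Stationarity and linearity give $i_\epsilon(t)=m\ln p-h_\epsilon(t)$, where
\begin{equation}
\begin{gathered}
h_\epsilon(t)=\lim_{L\to\infty}L^{-d}H(Y_L),\\
Y_L=\sum_{s=0}^{t-1}\sum_{n\in\Lambda_L}x^nF^s\xi_{t-s}(n).
\end{gathered}
\label{eq:h}
\end{equation}
Restricting the errors to $\Lambda_L$ affects only a boundary layer of width $O(t)$.
We call $s$ the age of the error.
Define
\begin{equation}
\Phi(\tau)=\min_W\bigl[\dim(W/G)\ln p+\tau\,\pi(v\notin W)\bigr],
\label{eq:Phi}
\end{equation}
where $W$ ranges over the $F$-invariant subspaces of $K^m$ that contain $G$.
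It suffices to consider the finitely many generated by $G$ and a set of error types.

\textbf{Theorem 1.}
\emph{For every $p$, $m$, $d$, and $\pi$, and every linear rule with $\det F\ne0$, the limit~\eqref{eq:scaling} gives}
\begin{equation}
i_\epsilon(t)\to m\ln p-\Phi(\tau).
\label{eq:main}
\end{equation}
\emph{Wherever $\Phi$ is differentiable, the loss rate satisfies}
\begin{equation}
\frac{i_\epsilon(t)-i_\epsilon(t+1)}{\epsilon\ln(1/\epsilon)}\to\Phi'(\tau).
\label{eq:rate}
\end{equation}

We first bound $h_\epsilon$ from above.
Fix $W$, and suppose that $\epsilon t\le\delta\le1/2$.
The errors with types outside $W$ have entropy $t\epsilon\ln(1/\epsilon)\,\pi(v\notin W)+O(\delta)$ per cell.
The remaining errors contribute an element of $W$, which is determined by its class in $W/G$ and its component in $G$.
The class is specified by $\dim(W/G)$ linear forms with fixed polynomial coefficients, each taking at most $p^{[L+O(t)]^d}$ values.

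In $\ker(F^b-x^a)$, the vectors $x^nF^{bs+r}v$ and $x^{n+as}F^rv$ have the same component.
This component of the total is therefore determined by the sums of the errors that share $n+as$ and $r\in\{0,\ldots,b-1\}$.
There are $O(1)$ such sums per cell, and each is nonzero with probability at most $\delta$.
Thus
\begin{align}
h_\epsilon(t)\le{}&\dim(W/G)\ln p+t\epsilon\ln(1/\epsilon)\,\pi(v\notin W)\notag\\
&+O\bigl(\delta\ln(1/\delta)\bigr),
\label{eq:upper}
\end{align}
and hence $\limsup h_\epsilon(t)\le\Phi(\tau)$.

The substance of the theorem is the opposite inequality,
\begin{equation}
\liminf h_\epsilon(t)\ge\Phi(\tau).
\label{eq:lower}
\end{equation}
We prove it in the End Matter and outline it here for the XOR rule.
Let $q$ be the $k$th binary digit of the age $s$, and write $s=s^*+q2^k$.
An error at cell $n$ contributes
\begin{equation}
x^n(1+x)^s=x^n(1+x)^{s^*}+q\,x^{n+2^k}(1+x)^{s^*}.
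\label{eq:xor}
\end{equation}
When the pattern is read from left to right, this digit first appears at cell $n+2^k$.
The number of digits appearing at a given cell is asymptotically Poisson with mean $\lambda=\tau/\ln2$.
Counting the cells that receive at least one digit yields only $1-e^{-\lambda}$ bits per cell.

To reach $\min\{\lambda,1\}$ bits, digits that appear together must be separated by their tails $(1+x)^{s^*}$.
We show that a fixed series lies in the closed span of all the tails with probability either zero or one.
Consequently, either each tail is linearly independent of all the others, or the tails span everything.
Obtaining optimal rank from a zero-one law parallels the treatment of erasures in Ref.~\cite{KKMPSU}. Here the law comes from the Frobenius identity and spatial mixing.

For Eq.~\eqref{eq:rate}, we use the inequality $H(Y+Y'+Y'')+H(Y')\le H(Y+Y')+H(Y'+Y'')$ for independent summands~\cite{KV}.
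Apply it to the errors of age $0$, of ages $1,\ldots,t-1$, and of age $t$.
Since $F$ is injective on $K^m$, it shows that $h_\epsilon(t)$ is concave in $t$.
Convergence of concave functions implies convergence of their slopes wherever the limit is differentiable.

For symmetric errors, the formula simplifies.
Let $\theta=\pi(v\notin G)$, and let $W$ have codimension $k$ with $1\le k<m-g$.
Then $W$ contains at most $p^{m-k}$ elements of $A$, so that
\[
\frac{\pi(v\notin W)}{\theta}\ge1-p^{-k}\ge\frac{k}{k+1}\ge\frac{k}{m-g}.
\]
The bracket in Eq.~\eqref{eq:Phi} is thus at least a weighted average of its values at $W=G$ and $W=K^m$.
We obtain
\begin{equation}
i_\epsilon(t)\to g\ln p+\bigl[(m-g)\ln p-\theta\tau\bigr]_+ .
\label{eq:symmetric}
\end{equation}
\emph{With symmetric errors, a surjective linear rule obeys the Shannon law for all $\tau$ if and only if it has no gliders.}

The gliders decay on the longer time scale.
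Equation~\eqref{eq:upper} with $W=K^m$ gives $i_\epsilon(t)\ge g\ln p-O(\delta\ln(1/\delta))$ for $t\le\delta/\epsilon$.
Since $i_\epsilon$ is nonincreasing, symmetric errors produce the plateau
\begin{equation}
i_\epsilon(t)\to g\ln p
\quad\text{for}\quad
\frac{1}{\epsilon\ln(1/\epsilon)}\ll t\ll\frac1\epsilon .
\label{eq:plateau}
\end{equation}
Its height counts the independent gliders. By Eq.~\eqref{eq:general}, it has disappeared for $t\gg1/\epsilon$.

The Shannon law also holds for some nonlinear rules.
Let $d\ge2$, and consider
\begin{equation}
(Fy)(n)=(F_0y)(n)+\varphi\bigl(\{y(n-e)\}_{e\in\mathcal N}\bigr).
\label{eq:layered}
\end{equation}
Here $F_0$ is a surjective linear rule without gliders that acts within each hyperplane of constant $n_d$. The finite set $\mathcal N$ lies in $\{e_d>0\}$, and $\varphi$ is arbitrary.
This triangular rule preserves the uniform measure.
Given $X_0$ and the errors in all lower hyperplanes, each hyperplane evolves under $F_0$ with a known forcing.
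By the chain rule, $i_\epsilon(t)$ is at most its value for $F_0$.
Together with Eq.~\eqref{eq:general}, this proves Eq.~\eqref{eq:shannon} for symmetric errors.

Finally, an acceleration persists for rules with no linear part of this kind.
Up to a translation, which does not affect $i_\epsilon$, a one-dimensional binary bipermutive rule has the form
\begin{align}
(Fy)(n)={}&y(n)+y(n-r)\notag\\
&+\varphi\bigl(y(n-1),\ldots,y(n-r+1)\bigr),
\label{eq:bipermutive}
\end{align}
with $r\ge1$ and an arbitrary Boolean function $\varphi$.

\textbf{Theorem 2.}
\emph{For each rule of the form~\eqref{eq:bipermutive}, there is $c>0$ such that, for all sufficiently small $\epsilon$ and all $t\ge\epsilon^{-1/2}$,}
\begin{equation}
i_\epsilon(t)\le\exp\bigl[-c\,\epsilon t\ln\ln(1/\epsilon)\bigr].
\label{eq:nonlinear}
\end{equation}
The proof is in the End Matter.
All these rules thus lose their information in a time $o(1/\epsilon)$, when only a vanishing fraction of the cells has suffered an error.

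{\it Concluding remarks.---}
We have determined the weak-noise decay of the mutual information per cell for surjective linear automata over prime fields.
For this class, the loss rate proposed in Ref.~\cite{MS} detects gliders, and it is not determined by the KS entropy.
The binary shift $F=x$ and the XOR rule both have KS entropy $\ln2$, yet in the limit~\eqref{eq:scaling} the first loses no information and the second obeys the Shannon law.

The result has an equilibrium reading.
A spacetime history of the noisy XOR rule is an equilibrium configuration of the triangular plaquette model~\cite{NM}, with $\epsilon=1/(1+e^\beta)$ at inverse temperature $\beta$ and unit defect energy.
As $\beta\to\infty$, the mutual information per site between two rows therefore falls linearly with their separation and reaches zero at $(\ln2)\,e^\beta/\beta$.

The result also applies to quantum dynamics.
A translation-invariant Clifford automaton with $m/2$ qudits of dimension $p$ per cell acts on Pauli errors through a linear rule $F$.
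On a periodic lattice, $t$ steps with Pauli noise equal a unitary followed by a Pauli operator whose label is $Y_L$, up to boundary terms.
The quantum mutual information per cell between the output and a maximally entangled reference is then $m\ln p-h_\epsilon(t)$, and Theorem~1 applies unchanged.
In particular, the fractal Clifford automata of Ref.~\cite{GUWZ} obey the Shannon law under depolarizing noise.

Our statements concern information per cell and do not give a mixing time in total variation.
We have not proved the Shannon law for general nonlinear rules.
For bipermutive rules, it remains open whether $\ln\ln(1/\epsilon)$ in Eq.~\eqref{eq:nonlinear} can be replaced by $\ln(1/\epsilon)$.

\clearpage
\onecolumngrid
\begin{center}
{\large\bfseries End Matter\par}
\end{center}
\twocolumngrid

\setcounter{equation}{0}
\renewcommand{\theequation}{E\arabic{equation}}
\renewcommand{\theHequation}{E\arabic{equation}}

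\section{Derivation of \NoCaseChange{Eq.~\eqref{eq:lower}}}

We may assume $\Phi(\tau)>0$.
We work along a sequence attaining the lower limit in Eq.~\eqref{eq:lower} and pass to subsequences freely.

Replace each $\xi_t(n)$ by a sum of errors whose numbers are independent Poisson variables with means $\epsilon\pi(v)$.
The two versions can be coupled to differ with probability $O(\epsilon^2)$.
This changes $h_\epsilon(t)$ by $O(t\epsilon^2\ln(1/\epsilon))=o(1)$.
Deleting an independent part of the errors, or projecting $Y_L$ onto $C$, cannot increase the entropy.

{\it Decomposition of the rule.---}
As in algebraic dynamics~\cite{EL}, a valuation replaces the Lyapunov decomposition.
Fix $\omega\in\mathbb R^d$ with rationally independent coordinates, and call $\omega\cdot z$ the height of $z\in\Z^d$.
Let $\Kh\supset K$ be the field of series $\sum_zy_zx^z$ over $\Fp$ with finitely many terms below each height.
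It is complete for the valuation $\val y$, defined as the least height of a term of $y$.
For a vector, $\val$ is the minimum over its coordinates.
A compact set of vectors has only finitely many truncations at any given height.

The valuation extends uniquely to the algebraic closure of $\Kh$, with value group $\omega\cdot\mathbb Q^d$ and residue field algebraic over $\Fp$~\cite{Neukirch}.
Every nonzero element $\alpha$ of this closure therefore satisfies
\begin{equation}
\alpha^b=x^a(1+\zeta),
\qquad a\in\Z^d,\quad\val\zeta>0,
\label{eq:unit}
\end{equation}
for all sufficiently divisible $b$.
Choose one $b$ for all eigenvalues of $F$ on $C$.
For these eigenvalues $\zeta\ne0$, so $\val\zeta=\omega\cdot c$ with $c\in\mathbb Q^d$.
Conjugate eigenvalues over $\Kh$ have the same pair $(a,c)$.
The primary decomposition of $F^b$ thus gives
\begin{equation}
C\otimes_K\Kh=\bigoplus_jE_j,
\qquad
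F^b|_{E_j}=x^{a_j}U,
\label{eq:split}
\end{equation}
with distinct pairs $(a_j,c_j)$.
On $E_j$ we have $U=1+N$, and all eigenvalues of $N$ have valuation $\omega\cdot c_j>0$.
An invariant subspace of $E_j$ will mean a $U$-invariant $\Kh$-subspace.
The Frobenius identity gives
\begin{equation}
U^{p^k}=1+N^{p^k}=1+x^{\lfloor c_jp^k\rfloor}B_k,
\label{eq:frobenius}
\end{equation}
which defines $B_k$. The integer part is taken coordinatewise.

All operators $B_kU^s$ lie in a compact set $\mathcal C_j$ of invertible polynomials in $U$.
To see this, note that $U^{p^k}\to1$, so the ultrametric inequality makes $\{U^s\}_{s\in\Z}$ totally bounded.
Its closure is a compact group.
By Eq.~\eqref{eq:unit} for the eigenvalues of $N$, the same holds for the powers of $x^{-b'c_j}N^{b'}$ with a suitable $b'$.
Each $B_k$ is such a power times one of the operators $x^{-\lfloor c_jr\rfloor}N^r$, $0\le r<b'$.

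{\it Choice of the errors.---}
Regard an error of type $v$ and age $bs+r$ as an error of age $s$ for the rule $F^b$. Its new type is the $C$-component of $F^rv$.
Let $\bar\pi$ be the law of this component when $v\sim\pi$ and $r$ is uniform on $\{0,\ldots,b-1\}$.
Let $\cV$ be the finite set of its nonzero values.
We keep the ages $s<T=\lfloor t/b\rfloor$.
The mean number of errors of type $v\in\cV$ per cell and age is then asymptotic to $\mu_v/(T\log_pT)$, where $\mu_v=\tau\bar\pi(v)/\ln p$.

For $S\subseteq\cV$, write $\mu(S)=\sum_{v\in S}\mu_v$, and let $\rho(S)$ be the dimension of the $F^b$-invariant subspace generated by $S$.
This dimension is the same over $K$ and $\Kh$.
We claim that
\begin{equation}
\min_S\bigl[\rho(S)+\mu(\cV\setminus S)\bigr]=\frac{\Phi(\tau)}{\ln p}.
\label{eq:minS}
\end{equation}
The left side is the minimum of $f(W)=\dim W+\mu(\cV\setminus W)$ over $F^b$-invariant subspaces of $C$.
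The definition of $\bar\pi$ gives $f(FW)=f(W)$. Moreover, $f(W+W')+f(W\cap W')\le f(W)+f(W')$.
Sums of minimizers are thus minimizers, and the largest one is $F$-invariant.
This proves Eq.~\eqref{eq:minS}.

The function $\rho$ is nondecreasing and submodular, with $\rho(\varnothing)=0$.
For such a function, Edmonds' polymatroid theorem~\cite{Edmonds} states that the left side of Eq.~\eqref{eq:minS} is the maximum of $\lambda(\cV)$ subject to $0\le\lambda_v\le\mu_v$ and $\lambda(S)\le\rho(S)$ for all $S$.
Multiplying a maximizer by $1-\eta$, with $0<\eta<1$, we obtain
\begin{equation}
\lambda(S)\le(1-\eta)\rho(S),
\quad
\lambda(\cV)=(1-\eta)\frac{\Phi(\tau)}{\ln p}.
\label{eq:load}
\end{equation}
We thin the errors so that type $v$ has mean exactly $\lambda_v/(T\log_pT)$ per cell and age.
It remains to show that $\liminf h_\epsilon(t)\ge\lambda(\cV)\ln p$.

{\it Assignment of the digits.---}
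Set
\[
k_0=\bigl\lfloor\sqrt{\log_pT}\bigr\rfloor,
\qquad
k_1=\lfloor\log_pT\rfloor-k_0 .
\]
Divide the ages into blocks $[\sigma,\sigma+p^{k_1})$ with $\sigma\in p^{k_1}\Z$, and delete any incomplete block.
At least $p^{k_0}$ blocks remain.
Let $u=(\sigma,k)$ be uniformly distributed over the blocks and the digit positions $k_0\le k<k_1$. Put
\[
\chi_j(u)=\omega\cdot\bigl(a_j\sigma+\lfloor c_jp^k\rfloor\bigr).
\]

We shall read different parts of $Y_L$ with different delays, chosen so that no invariant subspace receives more digits per cell than its dimension.
The delays solve a variational problem of the kind used for assignment with prescribed capacities~\cite{AHA}.
Write $v_j$ for the component of $v$ in $E_j$.
For each $j$, consider a chain
\[
E_j=W_{j,0}\supseteq W_{j,1}\supseteq\cdots
\]
that is eventually zero. Each $W_{j,\ell}$ with $\ell\ge1$ is required to be the invariant subspace generated by some of the $v_j$.
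Let $o_j(v)=\sup\{\ell:v_j\in W_{j,\ell}\}$, which is infinite when $v_j=0$.
Choose the chains to maximize
\begin{equation}
\Psi=\sum_v\lambda_v\,\Ex_u\min_j\bigl[\chi_j(u)+o_j(v)\bigr]-\Delta,
\label{eq:Psi}
\end{equation}
where $\Delta=\sum_j\sum_{\ell\ge1}\dim W_{j,\ell}$.

A maximizer exists.
Indeed, the set $S_\ell=\{v:\min_jo_j(v)\ge\ell\}$ lies in $\bigoplus_jW_{j,\ell}$, so Eq.~\eqref{eq:load} gives
\[
\sum_v\lambda_v\min_jo_j(v)=\sum_{\ell\ge1}\lambda(S_\ell)\le(1-\eta)\Delta .
\]
At fixed $T$, it follows that $\Psi\le\mathrm{const}-\eta\Delta$. Only finitely many choices of chains have $\Delta$ below a given bound.

Call each nonzero quotient $Q=W_{j,\ell}/W_{j,\ell+1}$ a \emph{layer} with delay $\ell_Q=\ell$.
There are at most $m$ layers.
If $o_j(v)=\ell$, let $v_Q\neq0$ be the image of $v_j$ in $Q$.
We \emph{assign} $(v,u)$ to $Q$ if $o_j(v)=\ell$ and, for every $j'\ne j$,
\begin{equation}
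\chi_{j'}(u)+o_{j'}(v)-\chi_j(u)-\ell\ge
\begin{cases}
k_0^2,&a_{j'}=a_j,\\
k_0p^{k_1},&a_{j'}\ne a_j.
\end{cases}
\label{eq:margin}
\end{equation}

Almost all pairs are assigned, whatever the delays are.
To check this, consider two indices $j,j'$ with finite $o_j(v)$ and $o_{j'}(v)$.
If $a_j\ne a_{j'}$, then for each $k$ only $O(k_0)$ blocks bring $\chi_j+o_j$ and $\chi_{j'}+o_{j'}$ within the required margin of each other.
If $a_j=a_{j'}$, then $c_j\ne c_{j'}$. The values of $\chi_j-\chi_{j'}$ for different $k$ are then separated by at least a constant times $p^{k_0}$, so at most one $k$ does so.
Define
\[
\lambda_{vQ}=\lambda_v\,\Prob_u\bigl[(v,u)\text{ is assigned to }Q\bigr].
\]
We have shown that $\sum_Q\lambda_{vQ}\to\lambda_v$.

For every invariant subspace $W\subseteq Q$,
\begin{equation}
\sum_{v:\,v_Q\in W}\lambda_{vQ}\le\dim W.
\label{eq:balanced}
\end{equation}
To prove this, enlarge $W_{j,\ell+1}$ by the invariant subspace generated by the $v_j$ that occur in the sum.
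This raises $\Delta$ by at most $\dim W$.
It raises each of these $o_j(v)$ by one and lowers no other.
By Eq.~\eqref{eq:margin}, the first term of $\Psi$ grows by at least the left side of Eq.~\eqref{eq:balanced}.
The inequality follows from maximality.

{\it Entropy of one coefficient.---}
Only finitely many subspaces can occur in the chains.
Along a subsequence, the layers are therefore fixed, although their delays vary, and the numbers $\lambda_{vQ}$ converge.
Fix a basis of each $E_j$ adapted to its chain.
It identifies each layer with $\Kh^{\dim Q}$ and resolves the projection of $Y_L$ into coefficients $Y_{Q,z}\in\Fp^{\dim Q}$ of the monomials $x^z$.

Give $(Q,z)$ the reading time
\begin{equation}
\omega\cdot z+\ell_Q+k_0\iota_Q,
\label{eq:reading}
\end{equation}
where $\iota_Q<m$ is the number of layers that precede $Q$ in its chain.
Let $Y_{\prec(Q,z)}$ collect all other coefficients with the same or an earlier reading time.
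For any finite set of pairs, the chain rule gives
\begin{equation}
H(Y_L)\ge\sum_{(Q,z)}H\bigl(Y_{Q,z}\mid Y_{\prec(Q,z)}\bigr).
\label{eq:chain}
\end{equation}
We use all $z\in\Lambda_L$ outside a boundary layer whose width is a large constant times $T$.

Fix such a $z$, a layer $Q$ of $E_j$, and a radius $R$ independent of $T$.
Consider an error of type $v$, cell $n$, and age $s$ in the block $\sigma$.
Its $k$th base-$p$ digit $q$ is called \emph{active} if $(v,\sigma,k)$ is assigned to $Q$ and
\[
z'=n+a_js+\lfloor c_jp^k\rfloor
\]
satisfies $|z'-z|\le R$.
Since $c_j\neq0$, an error has at most one active digit when $T$ is large.
Put $s^*=s-qp^k$.
We condition on all errors without an active digit, and on the data $(v,k,z',s^*)$ of the others.
Each value of $q$ then corresponds to exactly one cell $n\in\Lambda_L$, with $n+a_js$ fixed.
Because the errors are Poisson, the active digits are conditionally independent and uniform.

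The error contributes $x^{n+a_js}U^{s^*}(1+N^{p^k})^qv_j$ to $E_j$.
By Eq.~\eqref{eq:frobenius}, the part that depends on $q$ is
\begin{equation}
q\,x^{z'}B_kU^{s^*}v_j+\text{remainder},
\label{eq:linear}
\end{equation}
where the remainder has valuation at least $\omega\cdot z'+\omega\cdot c_jp^k-O(1)$.
We check that $q$ affects no coefficient in $Y_{\prec(Q,z)}$ outside the layer $Q$.

(i) Expression~\eqref{eq:linear} lies in $W_{j,\ell_Q}$, so it vanishes in the preceding layers of $E_j$.
It affects the following layers only at heights at least $\omega\cdot z-O(1)$. These coefficients are read later because of the last term in Eq.~\eqref{eq:reading}.

(ii) Let $j'\ne j$ and $a_{j'}=a_j$, with $v_{j'}\neq0$.
The $q$-dependent contribution to $E_{j'}$ has valuation at least $\omega\cdot z'+\chi_{j'}-\chi_j-O(1)$.
It involves only layers of delay at least $o_{j'}(v)$.
It is read later by Eq.~\eqref{eq:margin}, since $k_0^2\gg mk_0$.

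(iii) Let $a_{j'}\ne a_j$.
The same bound holds for the entire contribution to $E_{j'}$, with $O(p^{k_1})$ in place of $O(1)$.
The second margin in Eq.~\eqref{eq:margin} absorbs this term.

In the layer $Q$, the remainder lies above height $\omega\cdot z$.
The coefficients up to this height are thus those of a known vector plus $\sum q\,x^{z'}w$. The sum runs over the active digits, and $w=B_kU^{s^*}v_Q$.
For an $\Fp$-subspace $\cS$ of $Q$, define its space of leading coefficients at $z$ by
\begin{equation}
\gr_z\cS=\{y_z:y\in\cS,\ \val y\ge\omega\cdot z\}.
\label{eq:gr}
\end{equation}
For a uniform element of a finite $\cS$, the coefficient at $z$ is uniform on a coset of $\gr_z\cS$ once the lower coefficients are given.
Hence
\begin{equation}
H\bigl(Y_{Q,z}\mid Y_{\prec(Q,z)}\bigr)
\ge\ln p\;\Ex\dim\gr_z\operatorname{span}_{\Fp}\{x^{z'}w\}.
\label{eq:local}
\end{equation}

For each $z'$, the vectors $w$ form a Poisson process on $Q$. These processes are independent and have a common intensity.
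The part of the intensity due to type $v$ has mass $\lambda_{vQ}+o(1)$ and is carried by the compact set $\mathcal C_jv_Q$.
The lowest $k_0$ digits of $s^*$ are uniform and independent of the other data, so $U$ changes the intensity by $O(p^{-k_0})$ in total variation.
Along a subsequence, each part converges weakly, and the total limit $\nu_Q$ is $U$-invariant.
Elements of $\mathcal C_j$ preserve every invariant subspace $W$ and its complement.
Equation~\eqref{eq:balanced} therefore gives
\begin{equation}
\nu_Q(W)\le\dim W,
\qquad
\sum_Q\nu_Q(Q)=\lambda(\cV).
\label{eq:nu}
\end{equation}

Let $\Pi_z$, $z\in\Z^d$, be independent Poisson processes with intensity $\nu_Q$.
Let $\cS_R$ be the $\Fp$-span of the points $x^zw$ with $w\in\Pi_z$ and $|z|\le R$.
The expectation in Eq.~\eqref{eq:local} depends only on truncations of the vectors $w$ at a fixed height, so it converges to $\Ex\dim\gr_0\cS_R$.
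In the next section we prove that, for some invariant subspace $W\subseteq Q$,
\begin{equation}
\lim_{R\to\infty}\Ex\dim\gr_0\cS_R\ge\dim W+\nu_Q(Q\setminus W).
\label{eq:rank}
\end{equation}
By Eq.~\eqref{eq:nu}, the right side is at least $\nu_Q(Q)$.
Divide Eq.~\eqref{eq:chain} by $L^d$ and let $L$, $T$, and $R$ tend to infinity in this order.
We obtain $\liminf h_\epsilon(t)\ge\lambda(\cV)\ln p=(1-\eta)\Phi(\tau)$.
Letting $\eta\to0$ proves Eq.~\eqref{eq:lower}.

\section{Derivation of \NoCaseChange{Eq.~\eqref{eq:rank}}}

Let $\cS$ be the closure of $\bigcup_R\cS_R$, and put $Q_M=\{y\in Q:\val y>M\}$.
Then $\cS=\bigcap_M(\cS+Q_M)$, and $\gr_0\cS_R$ increases to $\gr_0\cS$.
The law of $\cS$ is invariant under $U$ and under every $x^z$.
Define
\[
\psi(w)=\Prob(w\in\cS),
\qquad
W=\{w:\psi(w)=1\}.
\]
The set $W$ is a closed additive group invariant under $U$ and all $x^z$.
Since Laurent polynomials are dense in $\Kh$, it is an invariant $\Kh$-subspace.
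By separability, $W\subseteq\cS$ almost surely.

We first prove the zero-one law
\begin{equation}
\psi(w)=0\qquad\text{for all }w\notin W.
\label{eq:zeroone}
\end{equation}
Suppose that $\psi(w)>0$.
Because $U^{p^k}w\to w$ and $\cS$ is closed, $\Prob(U^{p^k}w\in\cS,\ w\notin\cS)\to0$.
Since $\psi(U^{p^k}w)=\psi(w)$, the probability that both vectors lie in $\cS$ tends to $\psi(w)$.
Taking their difference and writing $n_k=\lfloor c_jp^k\rfloor$, we find
\begin{equation}
\Prob\bigl(w\in\cS,\ x^{n_k}B_kw\in\cS\bigr)\to\psi(w).
\label{eq:recurrence}
\end{equation}

Along a subsequence, $B_k$ converges to some $B\in\mathcal C_j$.
For fixed $M$ and large $k$, the second event in Eq.~\eqref{eq:recurrence} is contained in the translate by $n_k$ of the event $\{Bw\in\cS+Q_M\}$.
The independent family $(\Pi_z)$ is mixing under translations, and $|n_k|\to\infty$.
Therefore
\[
\psi(w)\le\psi(w)\,\Prob(Bw\in\cS+Q_M).
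\]
The last probability equals one for every $M$, so $Bw\in W$.
Since $B^{-1}$ is a polynomial in $U$, we conclude that $w\in W$. This proves Eq.~\eqref{eq:zeroone}.

We next separate the contribution of $W$.
In a matrix whose columns form a basis of $W$, choose a maximal minor of least valuation, and let $J$ be its set of rows.
Cramer's rule gives a basis $(w^i)_{i\in J}$ of $W$ with $\val w^i=0$ whose coordinates in $J$ form the identity matrix.
Let $P$ be the projection along $W$ onto the vectors whose coordinates in $J$ vanish.
Almost surely $P\cS\subseteq\cS$, and the constant terms of the $w^i$ are linearly independent modulo $\gr_0P\cS$.
Hence
\begin{equation}
\dim\gr_0\cS\ge\dim W+\dim\gr_0P\cS.
\label{eq:twoparts}
\end{equation}

Fix $M$.
Call a point $x^zw$ \emph{isolated} if it does not belong to $\cS'+W+x^zQ_M$, where $\cS'$ is the closed span of all the other points.
By the Mecke formula~\cite{LP}, the other points seen from a point of a Poisson process have the law of the original process.
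The mean number of isolated points at each $z$ is thus
\begin{equation}
\gamma_M=\int\Prob(w\notin\cS+Q_M)\,\nu_Q(dw).
\label{eq:mecke}
\end{equation}
By Eq.~\eqref{eq:zeroone}, $\gamma_M\to\nu_Q(Q\setminus W)$ as $M\to\infty$.

Let $y$ be a nontrivial $\Fp$-linear combination of isolated points.
Isolation implies $\val Py\le\omega\cdot z+M$ for every point $x^zw$ that occurs in it.
In particular, $Py\ne0$.
The lowest monomial of $Py$ occurs in one of the vectors $x^zPw$, at height at most $\omega\cdot z+M$.
Since $\nu_Q$ has compact support, its exponent lies within a distance $R_M$ of that $z$, with $R_M$ nonrandom.

It follows that the projections of the isolated points with $z\in\Lambda_L$ are linearly independent. Their span has leading coefficients only within distance $R_M$ of $\Lambda_L$.
The dimension of a finite $\Fp$-subspace is the sum of the dimensions of its spaces $\gr_z$.
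Taking expectations and using translation invariance gives
\[
L^d\gamma_M\le(L+2R_M)^d\,\Ex\dim\gr_0P\cS .
\]
Let $L\to\infty$ and then $M\to\infty$.
Together with Eq.~\eqref{eq:twoparts}, this proves Eq.~\eqref{eq:rank}.

\section{Derivation of \NoCaseChange{Eq.~\eqref{eq:nonlinear}}}

In this section, set $T=\lfloor\epsilon^{-1/3}\rfloor$.
We first study a single error.
Fix an initial configuration and run the rule~\eqref{eq:bipermutive} for $T$ steps, flipping cell $0$ at step $s\in\{1,\ldots,T\}$.
At step $T$, the cells $n<0$ are unchanged and cell $0$ is flipped, for every $s$.
Let $D_s(\ell)\in\mathbb F_2$ be the change of cell $\ell\ge1$.

Take $s<s'$.
At step $s'$, the two perturbed configurations agree on $n\le0$ and differ at cell $r(s'-s)$.
The leftmost disagreement is preserved by the rule.
Thus $D_s(\ell)\neq D_{s'}(\ell)$ for some $\ell\le r(s'-s)$.
For uniform $s$ and $M\le rT$, each value of the word $D_s(1),\ldots,D_s(M)$ therefore has probability at most
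\begin{equation}
\frac rM+\frac1T\le\frac{2r}M.
\label{eq:word}
\end{equation}

Let $\beta(\ell)$ be the conditional mean of $(-1)^{D_s(\ell)}$ given $D_s(1),\ldots,D_s(\ell-1)$.
For each such prefix, designate a most likely next bit.
Let $\ell_1<\ell_2<\cdots$ be the positions at which $D_s$ takes the other value, with $\ell_k=\infty$ if there are fewer than $k$.
These positions determine the word.
Put $M_k=(8r)^{3^k}$.
If $M_k\le rT$, Eq.~\eqref{eq:word} shows that $k$ is the first index with $\ell_k>M_k$ with probability at most
\[
M_1\cdots M_{k-1}\frac{2r}{M_k}\le2r\,(8r)^{-k}.
\]
These bounds sum to less than $1/2$.
With probability at least $1/2$, there are thus at least $k_*$ such positions in $[1,rT]$, where $k_*$ is the largest $k$ with $M_k\le rT$.
The conditional probability of the other value at position $\ell$ is $(1-|\beta(\ell)|)/2$. It follows that
\begin{equation}
\sum_{\ell=1}^{rT}\Ex\bigl[1-\beta(\ell)^2\bigr]\ge k_*\ge c'\ln\ln(1/\epsilon)
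\label{eq:branching}
\end{equation}
for small $\epsilon$, with $c'>0$ independent of the initial configuration.

We now return to the noisy process.
For $0\le j<\lfloor t/(2T)\rfloor$, let block $j$ consist of the steps $2jT+1,\ldots,2jT+T$.
Call it \emph{good} if exactly one error occurs during it in the window $[-2rT,-1]$, and if this error is at a cell $-\ell$ with $\ell\le rT$.
Let $s$ be its step within the block.
Its effect on the cells $-\ell+1,\ldots,0$ at the end of the block is $D_s(1),\ldots,D_s(\ell)$.
The map from $s$ to this word depends only on $\ell$ and the state of the window at the start of the block.

Condition on $X_0$ and on all errors in the cells $n\le0$, except for the steps $s$ in the good blocks.
For each good block, condition also on $D_s(1),\ldots,D_s(\ell-1)$.
By induction over the blocks, these data determine the cells $n<0$ at the start and end of every block and at time $t$.
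They constrain each hidden step separately, so the hidden steps remain independent.

Cell $0$ enters its own update additively.
Hence $X_t(0)$ is a known bit plus the sum of the bits $D_s(\ell)$ over the good blocks.
Up to a sign, the conditional mean of $(-1)^{X_t(0)}$ is $\prod_j\beta_j$, where $\beta_j=\beta(\ell)$ for a good block and $\beta_j=1$ otherwise.
A bit with such a mean $\beta$ has entropy at least $\ln2-\beta^2$.
The chain rule from left to right now gives
\begin{equation}
i_\epsilon(t)\le\Ex\prod_j\beta_j^2.
\label{eq:product}
\end{equation}

The factors are independent.
Indeed, given all errors, $X_{2jT}(n)$ equals $X_0(n-2jrT)$ plus a function of the initial cells in $(n-2jrT,n]$.
As $n$ runs over the window and $j$ over the blocks, the indices $n-2jrT$ are distinct.
The states of the window at the starts of the blocks are therefore independent, uniform, and independent of the errors.
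Each $\beta_j$ depends only on one such state and on the errors of its own block.

A block is good with a given $\ell$ with probability $\epsilon T(1-\epsilon)^{2rT^2-1}\ge\epsilon T/2$.
Translation invariance of the uniform measure and Eq.~\eqref{eq:branching} then give
\[
\Ex\beta_j^2\le1-\tfrac12c'\epsilon T\ln\ln(1/\epsilon).
\]
For $t\ge\epsilon^{-1/2}$ and small $\epsilon$, there are at least $t/(4T)$ blocks.
Equation~\eqref{eq:product} thus yields Eq.~\eqref{eq:nonlinear} with $c=c'/8$.

\end{document}
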